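# ThreeSieves Revisited: A Counterexample and a Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular maximization is a standard way to summarize a data stream. The ThreeSieves algorithm of Buschjäger, Honysz, Pfahler and Morik does this with one summary of $K$ items and one function query per item. Their main theorem asserts the ratio $(1-\varepsilon)(1-1/\exp(1))$ with probability $(1-\alpha)^K$ on iid data. We show that this theorem is false as stated, so it has no proof at full strength. On a uniform stream with an additive objective, ThreeSieves returns half of the optimum with probability arbitrarily close to one. We then give a three-step proof of a corrected theorem with the same ratio, probability and resources. The correction changes the acceptance test and compares against the optimum that survives the deletion of rare items. We show that neither change suffices alone, and that the right constant for the unchanged algorithm is $1/2$.

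## 1 Introduction

A good summary of a stream consists of a few items that are informative and not redundant. Submodular functions express this goal, because they give an item less credit when more has already been selected.

Formally, let $f$ be a function on the finite subsets of a ground set $V$, with $f(\emptyset)=0$. Write $\Delta_f(e|S)=f(S\cup\{e\})-f(S)$ for the gain of an item $e$. We assume that $f$ is *monotone* (gains are non-negative) and *submodular* (gains do not increase as $S$ grows). Adding the items of a set $A$ to $S$ one at a time gives

$$f(A)\le f(S\cup A)\le f(S)+\sum_{e\in A}\Delta_f(e|S). \tag{1}$$

The task is to approximate $OPT=\sup_{|A|\le K}f(A)$. The value $m=\max_{e\in V}f(\{e\})>0$ is known, and Eq. 1 gives $OPT\le Km$. Items arrive independently from an unknown distribution $P$ on $V$. If $V$ is uncountable, we assume that $f(\{e_1,\dots,e_j\})$ is measurable in $(e_1,\dots,e_j)$.

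Buschjäger et al. (2020) state the following as their Theorem 1. We refer to the arXiv version throughout.

> **Claim.** On iid data, given as a fixed ground set or as an infinite stream, ThreeSieves reads the data once and keeps $\mathcal O(K)$ items. Its output has $|S|\le K$, and with probability $(1-\alpha)^K$ it satisfies $f(S)\ge(1-\varepsilon)(1-1/\exp(1))\,OPT$.

The resource bounds are correct, but the approximation bound is not. **We therefore do not prove the Claim. We refute it and prove a corrected version.** Table 1 places the results in context.

- With a different acceptance test, the claimed ratio and probability hold for every $P$ against a benchmark $OPT_\tau$ (Theorem 1). This benchmark equals $OPT$ whenever each item of some optimal set has probability at least $\tau$, where $\tau\approx\ln(1/\alpha)/T$ and $T$ is the algorithm's waiting time.
- The unchanged algorithm achieves $(1-\varepsilon)/2$ against $OPT_\tau$ (Theorem 2). The constant $1/2$ cannot be improved, however large $T$ is (Theorem 3).
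- Without information about $P$, no algorithm that never discards a selected item satisfies the Claim (Theorem 4).

Section 2 discusses earlier work. Section 3 proves the guarantees, Section 4 gives the counterexamples, and Section 5 concludes.

**Table 1.** Monotone submodular maximization with at most $K$ items. The last two guarantees hold with probability at least $(1-\alpha)^K$.

| Algorithm | Ratio | Benchmark | Memory | Input |
|---|---|---|---|---|
| Greedy | $1-1/\exp(1)$ | $OPT$ | $\mathcal O(K)$ | $K$ passes |
| SieveStreaming | $1/2-\varepsilon$ | $OPT$ | $\mathcal O(K\log K/\varepsilon)$ | one pass, any order |
| Huang and Kakimura | $1-1/\exp(1)-\varepsilon$ | $OPT$ | $\mathcal O(K)$ | several passes |
| ThreeSieves (Theorem 2) | $(1-\varepsilon)/2$ | $OPT_\tau$ | $\mathcal O(K)$ | one pass, iid |
| Repaired ThreeSieves (Theorem 1) | $(1-\varepsilon)(1-1/\exp(1))$ | $OPT_\tau$ | $\mathcal O(K)$ | one pass, iid |

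## 2 Related Work

Our proofs use no outside results, but they use several known ideas.

Nemhauser et al. (1978) analyze Greedy by showing that each selected item closes a $1/K$ fraction of the gap to the optimum. The last step of our main proof is their recurrence.

Badanidiyuru et al. (2014) introduce SieveStreaming, which tries a geometric grid of guesses for $OPT$ in parallel. Norouzi-Fard et al. (2018, Theorem 1.2) show that its ratio is at most $1/2+o(1)$ even in random order. This is the closest precedent for Theorem 3. Our instance can be very simple because ThreeSieves keeps only one summary.

Badanidiyuru and Vondrák (2014) lower a threshold geometrically over several passes. Huang and Kakimura (2018, Section 2) instead use the threshold $((1-\varepsilon)v-f(S_0))/K$, where $v$ is a guess for $OPT$ and $S_0$ is the summary at the start of a pass. They also treat a lack of progress as evidence that $v$ is too large. Their work is the closest to Theorem 1. Our acceptance test is essentially theirs, updated after every item.

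Buschjäger et al. (2020) combine the test of SieveStreaming with a single guess, which is lowered after $T$ consecutive rejections. They choose $T$ by the Rule of Three (Jovanovic and Levy, 1997). We keep their schedule and their idea of paying a factor $1-\alpha$ per selected item. We know of no earlier correction of their theorem.

Agrawal et al. (2019) and Liu et al. (2021) approach $1-1/\exp(1)$ in expectation on random-order streams, the latter with $\mathcal O(K/\varepsilon)$ memory. These algorithms choose their output from a larger pool, so Theorem 4 does not apply to them. Finally, comparison with the optimum after deletions comes from robust summarization, for example Mitrović et al. (2017). We measure a deleted set by its probability rather than its size.

## 3 The Repaired Three Sieves Algorithm

Algorithm 1 maintains a summary $S$, a guess $v$ and a rejection counter $t$. We consider two thresholds:

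$$\theta_{\rm old}(v,S)=\frac{v/2-f(S)}{K-|S|},\qquad \theta_{\rm new}(v,S)=\frac{v-f(S)}{K}.$$

The first gives ThreeSieves. It asks only for enough gain to reach $v/2$. The second gives *Repaired ThreeSieves*.

**Algorithm 1.** Parameters: $\varepsilon\in(0,1)$, integers $K,T\ge1$, and a threshold $\theta$.

```
1: v ← the largest integer power of 1+ε that is at most K·m
2: S ← ∅;  t ← 0
3: for each arriving item e do
4:     if |S| < K and Δ_f(e|S) ≥ θ(v,S) then
5:         S ← S ∪ {e};  t ← 0                    (accept)
6:     else
7:         t ← t + 1                              (reject)
8:         if t = T then  v ← v/(1+ε);  t ← 0
9: return S
```

The original pseudocode does not say what happens once $v$ would fall below $m$. We keep dividing, and the counterexample does not depend on this choice. The set $S$ changes at most $K$ times, so on an infinite stream the output is its final value.

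What do $T$ rejections tell us? They are evidence that the acceptable items have small total probability. They are no evidence that such items do not exist. The matching benchmark is the value that survives the deletion of any set of probability below $\tau$:

$$OPT_\tau=\inf_{B:\,P(B)<\tau}\ \ \sup_{A\subseteq V\setminus B,\ |A|\le K} f(A). \tag{2}$$

Clearly $OPT_\tau\le OPT$. Equality holds if each item of some optimal set has probability at least $\tau$, since no admissible $B$ contains such an item.

Fix $\alpha\in(0,1)$ and $\tau\in(0,1]$ with

$$(1-\tau)^T\le\alpha. \tag{3}$$

The Rule of Three choice $T\ge\ln(1/\alpha)/\tau$ satisfies this condition.

**Theorem 1.** *Under Eq. 3, Repaired ThreeSieves satisfies the following.*

- *On an infinite iid stream from any distribution $P$, with probability at least $(1-\alpha)^K$,*
$$f(S)\ge(1-\varepsilon)(1-1/\exp(1))\,OPT_\tau .$$
- *It makes one pass, always has $|S|\le K$, and uses $\mathcal O(K)$ memory and at most one function query per item.*

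*Proof.* The second part is immediate if $f(S)$ is stored. For the first, we may assume $OPT_\tau>0$. Let $v_0$ be the initial guess, and let $u$ be the first term of $v_0,\ v_0/(1+\varepsilon),\dots$ that is strictly below $OPT_\tau$. Since $(1+\varepsilon)v_0>Km\ge OPT_\tau$, we have

$$u\ge OPT_\tau/(1+\varepsilon)\ge(1-\varepsilon)\,OPT_\tau .$$

*Step 1: At the guess $u$, an item passes with probability at least $\tau$.* Fix $S$ and let $B=\{e:\Delta_f(e|S)\ge(u-f(S))/K\}$. If $f(S)\ge u$, then $B=V$. Otherwise Eq. 1 gives $f(A)\le u$ for every $A\subseteq V\setminus B$ with $|A|\le K$. As $u<OPT_\tau$, Eq. 2 forces $P(B)\ge\tau$.

*Step 2: With probability at least $(1-\alpha)^K$, there are $K$ acceptances with $v\ge u$.* Consider the start of the run or the moment after an acceptance. Suppose that $v\ge u$ and that fewer than $K$ acceptances have occurred. Either the next acceptance occurs while $v>u$, or the algorithm reaches the state $v=u$, $t=0$ with $S$ unchanged. In the second case, the next $T$ items are independent of the past, so they all miss $B$ with probability at most $(1-\tau)^T\le\alpha$. Given the past, there is thus a next acceptance with $v\ge u$ with probability at least $1-\alpha$. Multiply these $K$ bounds.

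*Step 3: These acceptances suffice.* An item $e$ accepted with $v\ge u$ satisfies

$$u-f(S\cup\{e\})\le(1-1/K)\,(u-f(S)).$$

After $K$ such acceptances, $u-f(S)\le(1-1/K)^K u\le u/\exp(1)$. Later items cannot decrease $f(S)$. ∎

The same argument gives a guarantee for the original algorithm.

**Theorem 2.** *Under Eq. 3, on an infinite iid stream, ThreeSieves satisfies $f(S)\ge\frac{1-\varepsilon}{2}\,OPT_\tau$ with probability at least $(1-\alpha)^K$.*

*Proof.* We first show that throughout the run

$$f(S)\ge|S|\,\frac{v}{2K},\qquad\text{equivalently}\qquad \frac v2-f(S)\le(K-|S|)\,\frac v{2K}. \tag{4}$$

This holds initially, and the first form shows that lowering $v$ preserves it. If a new item $e$ is accepted when $|S|=j$, then

$$\frac v2-f(S\cup\{e\})\le\Big(1-\frac1{K-j}\Big)\Big(\frac v2-f(S)\Big)\le(K-j-1)\,\frac v{2K}.$$

This proves Eq. 4.

Now suppose $|S|<K$. If $f(S)\ge v/2$, every item passes the old test. Otherwise Eq. 4 gives $\theta_{\rm old}\le v/(2K)<\theta_{\rm new}$. In both cases, an item that passes the new test also passes the old one. Steps 1 and 2 therefore apply with the same $u$, and with probability at least $(1-\alpha)^K$ there are $K$ acceptances with $v\ge u$.

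If one of them accepts an item already in $S$, then a gain of zero passed the test, so $f(S)\ge v/2\ge u/2$. Otherwise the last one makes $|S|=K$, and Eq. 4 gives the same bound. ∎

**Finite streams.** If $OPT_\tau>0$, both theorems hold as soon as the stream has

$$T\big(K+1+\log_{1+\varepsilon}(Km/OPT_\tau)\big)$$

items. Indeed, the event in Step 2 involves $K$ acceptances and at most $\log_{1+\varepsilon}(v_0/u)$ reductions of $v$, and each of these takes at most $T$ items.

**Fixed ground sets.** Suppose $|V|=n$ and items are sampled uniformly with replacement. For $\tau=1/n$ we have $OPT_\tau=OPT$. So for $T\ge n\ln(1/\alpha)$, Theorem 1 gives exactly the inequality and probability of the Claim. If we instead cycle through $V$ with $T\ge n$, the inequality holds with certainty, because the set $B$ of Step 1 is non-empty and any $T$ consecutive items meet it. Both methods revisit items of $V$.

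**Continuous distributions.** The benchmark does not require individual items to have positive probability. Suppose that regions $R_1,\dots,R_K$ each have probability at least $\tau$, and that $f(\{e_1,\dots,e_K\})\ge w$ whenever $e_i\in R_i$ for all $i$. Then $OPT_\tau\ge w$, since no admissible $B$ covers a region.

## 4 Evaluation on Hard Instances

Theorem 1 departs from the Claim in two ways, which raises two questions. Can the old test be kept if $T$ is large enough? Can $OPT$ be kept as the benchmark if the test is changed? Both answers are negative, already for additive functions, where $f(S)$ is the total weight of the items in $S$.

### 4.1 Uniform streams

**Theorem 3.** *Let $K\ge1$, $\delta\in(0,1)$ and $n\ge2K^2/\delta$. Let $V$ consist of $K$ heavy items of weight $1$ and $n-K$ light items of weight $1/2$. Suppose the stream is iid uniform on $V$, or a uniformly random ordering of $V$. Then, for every $\varepsilon$ and $T$, ThreeSieves returns $f(S)=OPT/2$ with probability at least $1-\delta$.*

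*Proof.* Here $m=1$ and $OPT=K$. At all times $v\le K$ and $f(S)\ge|S|/2$. While $|S|<K$, this gives

$$\theta_{\rm old}(v,S)\le\frac{K/2-|S|/2}{K-|S|}=\frac12 .$$

Hence ThreeSieves selects the first $K$ distinct items it sees. Each of the first $K$ arrivals is heavy or repeats an earlier arrival with probability at most $2K/n$. With probability at least $1-2K^2/n\ge1-\delta$, they are therefore distinct and light, and $f(S)=K/2$. ∎

For $\varepsilon\le1/5$ we have $(1-\varepsilon)(1-1/\exp(1))>1/2$. Taking $\delta<(1-\alpha)^K$ thus refutes the Claim for every such $\varepsilon$ and all $K$, $\alpha$ and $T$. For example, let $K=10$, $n=10^4$ and $\alpha=0.01$. The Claim promises success with probability above $0.9$, whereas the true probability is at most $0.02$.

The instance is fixed before $T$ is chosen. We may therefore take $T\ge n\ln(1/\alpha)$ and $\tau=1/n$, so that $OPT_\tau=OPT$. This shows that the constant $1/2$ in Theorem 2 is best possible, and that changing the benchmark alone does not save the Claim.

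Two variants of the Claim fail on the same instance.

- Suppose $OPT$ is computed over a data set of $N$ iid draws. As $N$ grows, this data set contains all heavy items with probability tending to one, so its optimum is again $K$.
- Suppose $m$ is estimated on the fly, with a restart at each new maximum, as Buschjäger et al. propose. No restart occurs after the first heavy item. The proof applied to the next $K$ arrivals gives $f(S)\le(K+1)/2$ with probability at least $1-\delta$. This violates the Claim for $K\ge10$ and $\varepsilon\le0.1$.

The instance also locates the error in the original proof. That proof appeals to the grid of guesses to assert that the $i$-th accepted gain is at least $1-\varepsilon$ times the $i$-th gain of Greedy. But the grid approximates $OPT$, and it does not tie the accepted gains to those of Greedy. Here the two gains are $1/2$ and $1$.

### 4.2 Streams with rare items

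Call an algorithm *committing* if it never removes an item from its summary of at most $K$ items. It is given $K$ and $m$, but not $V$ or $P$, and it evaluates $f$ only on items that have arrived. It may use randomness and unlimited memory. Both versions of Algorithm 1 are committing when their parameters are chosen independently of the instance. The proof below is the usual indistinguishability argument for online lower bounds.

**Theorem 4.** *Let $K\ge2$ and $\delta\in(0,1)$. For every committing algorithm there are a finite set $V$, an additive $f$ with $m=1$, and a distribution $P$ of full support such that, on an infinite iid stream,*

$$f(S)\le\Big(\frac12+\frac1{\sqrt K}\Big)OPT$$

*with probability at least $(1-\delta)/2$.*

*Proof.* The first instance is uniform on one item of weight $1$ and $K$ light items of weight $1/\sqrt K$. Its optimum is at least $\sqrt K$. Let $E$ be the event that the algorithm eventually selects at least $K/2$ light items. Outside $E$ we have $f(S)\le1+\sqrt K/2$, which is within the stated bound. So we are done if $\Pr(E)\le1/2$.

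Otherwise there is an $N$ such that $E$ occurs within the first $N$ arrivals with probability at least $1/2$. Form a second instance by adding $K$ items of weight $1$, each with probability $\delta/(KN)$, and scaling the old probabilities by $1-\delta/N$. Now $OPT=K$.

With probability at least $1-\delta$, no added item is among the first $N$ arrivals. Conditioned on this, those arrivals are distributed as in the first instance. With probability at least $(1-\delta)/2$, the algorithm therefore commits to at least $K/2$ light items. In that case $f(S)\le K/2+\sqrt K/2$, which is again within the stated bound. ∎

For $K\ge100$ and $\varepsilon\le0.05$ we have $1/2+1/\sqrt K\le0.6<(1-\varepsilon)(1-1/\exp(1))$. In this range, no committing algorithm meets the Claim with $(1-\alpha)^K>1/2$. Changing the acceptance test or the waiting schedule alone therefore cannot save it.

## 5 Conclusion

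The guarantee stated for ThreeSieves is false, and the right constant for that algorithm is $1/2$ even when it waits long enough to see every item. This concerns the theorem and does not contradict the reported experiments. The idea of lowering a single guess after $T$ rejections is sound. With the threshold $(v-f(S))/K$, it yields the intended ratio, probability and resource bounds against $OPT_\tau$, and hence against $OPT$ when the optimal items are not rare. The proof needs only Eq. 1, the bound $(1-\tau)^T\le\alpha$ and the Greedy recurrence. We have not tested the repaired algorithm experimentally.

## References

Agrawal, S., Shadravan, M., and Stein, C. Submodular secretary problem with shortlists. In *ITCS*, 2019.

Badanidiyuru, A., Mirzasoleiman, B., Karbasi, A., and Krause, A. Streaming submodular maximization: Massive data summarization on the fly. In *ACM SIGKDD*, pp. 671–680, 2014.

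Badanidiyuru, A. and Vondrák, J. Fast algorithms for maximizing submodular functions. In *SODA*, 2014.

Buschjäger, S., Honysz, P., Pfahler, L., and Morik, K. Very fast streaming submodular function maximization. arXiv:2010.10059, 2020. Conference version in *ECML PKDD*, pp. 151–166, 2021.

Huang, C.-C. and Kakimura, N. Multi-pass streaming algorithms for monotone submodular function maximization. arXiv:1802.06212, 2018.

Jovanovic, B. D. and Levy, P. S. A look at the rule of three. *The American Statistician*, 51(2):137–139, 1997.

Liu, P., Rubinstein, A., Vondrák, J., and Zhao, J. Cardinality constrained submodular maximization for random streams. In *NeurIPS*, 2021. arXiv:2111.07217.

Mitrović, S., Bogunovic, I., Norouzi-Fard, A., Tarnawski, J., and Cevher, V. Streaming robust submodular maximization: A partitioned thresholding approach. arXiv:1711.02598, 2017.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14:265–294, 1978.

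Norouzi-Fard, A., Tarnawski, J., Mitrović, S., Zandieh, A., Mousavifar, A., and Svensson, O. Beyond 1/2-approximation for submodular maximization on massive data streams. In *ICML*, 2018. arXiv:1808.01842.
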